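\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\wat}{\mathcal{W}}
\newcommand{\tok}{\mathcal{T}}
\newcommand{\hT}{\hat{T}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\Model}{\mathsf{Model}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\Blocks}{\mathsf{Blocks}}
\newcommand{\isBlock}{\mathsf{block}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\Para}{\mathsf{Para}}

\newtheorem{theorem}{Theorem}[section]
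\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Black-Box Watermarking for Many Colluding Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-user watermark lets the provider of a language model trace generated text to the
users who requested it. Cohen, Hoover, and Schoenbach build one from any undetectable,
sound, adaptively robust zero-bit watermark. With $n$ users, $c$ colluders, and statistical
parameter $\kappa$, their tracer needs $O(c^2\log^2(c)\log(n)\,\kappa)$ blocks of generated
text. It runs in time linear in $n$ and is guaranteed to name one colluder.

From the same hypothesis, we reduce the number of blocks to $cs$, where
$s=(1+\eps)\log n/\log t+O(\kappa)$ and $t$ is any large enough polynomial budget of calls
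to the zero-bit detector. Our tracer runs in polynomial time even for exponentially many
users. It names \emph{every} user who contributed $s$ blocks, and nobody outside the
coalition. One block is still enough for detection.

We prove that the leading term is optimal, including its constant, among black-box
constructions. We also give two variants. The first uses a pseudorandom function and needs
\emph{no bound on the size of the coalition}, though it gives up one-block detection. The
second does not need the zero-bit scheme to be undetectable.
\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark for a language model is a signal, planted while text is being sampled, that
the holder of a secret key can later recognize. The simplest watermarks are
\emph{zero-bit}: they say whether a text came from the model, and nothing more. A provider
who wants to stop an abuse also has to learn which accounts are behind it. This is hardest
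when several users pool their outputs, and then cut, reorder, and edit them.

Cohen, Hoover, and Schoenbach \cite{CHS25} formalized this task as \emph{multi-user
watermarking}, and reduced it to zero-bit watermarking. They measure text in
\emph{blocks}, the units that the zero-bit scheme can detect. Suppose the zero-bit scheme
is undetectable, sound, and robust to adaptive prompting. Their main theorem traces one of
$c$ colluders among $n$ users from any text that approximates
\[
  k=O\bigl(c^2\log^2(c)\cdot\log(n)\cdot\kappa\bigr)
\]
blocks, with statistical error about $2^{-\kappa}$. (They take $\kappa$ to be the security
parameter $\lambda$.) Since $k$ is the length of the shortest text that is guaranteed to be
traced, we would like to know how small it can be.

\paragraph{The cost of fingerprinting codes}
The scheme of \cite{CHS25} embeds a codeword of a binary fingerprinting code
\cite{BS98,BKM10}, one bit per block. Such codes must have length $\Omega(c^2)$
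\cite{Tar08}. The code also accounts for the other limits of the theorem: $c$ is fixed at
setup, only one colluder is sure to be named, and the tracer examines the users one at a
time.

Fingerprinting codes are designed for pirates who can compare their copies position by
position. The users of an undetectable watermark cannot do that. Whichever blocks they
keep, the keys behind those blocks are in effect a random sample. Moreover, keeping a block
of one user does not hide a block of another.

\paragraph{From fingerprinting codes to label codes}
We isolate the coding problem that remains. Each user has a distribution over
\emph{labels}, and each label has its own zero-bit key. The tracer can ask whether a label
is present in the text. The labels present include a random sample from each contributor.
They may also include any other labels of the coalition, because the zero-bit scheme makes
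no soundness promise about keys that the adversary has seen in use. A \emph{label code}
recovers the contributors from such a set.

With one label per user, a single block identifies its source, but finding that source
takes $n$ calls to the detector. The real question is therefore the tradeoff between the
number $k$ of blocks and the number $t$ of calls. We show that for long identities the
answer is
\[
  k\approx c\cdot\frac{\log n}{\log t}.
\]

\subsection{Our contributions}

Write $\ell=\lceil\log n\rceil$, and let $\eps>0$ be any constant. Unless we say otherwise,
the hypothesis on the zero-bit scheme is that of \cite{CHS25}, and the notions of a block
and of an approximation are inherited unchanged. Table~\ref{tab} collects the bounds.

\begin{enumerate}
\item We construct multi-user watermarks that name every user who contributed
$s=(1+\eps)\ell/\log t+O(\kappa)$ blocks, so $k=cs$ blocks suffice
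(Theorem~\ref{thm:main}). Tracing takes polynomial time even when $n$ is exponential, and a
single block is detected. A much simpler scheme, with small constants and a linear-time
tracer, has $k=O(c(\ell+\kappa))$ (Theorem~\ref{thm:scan}).

\item We prove that every black-box construction has
$(t+1)^{\lceil k/c\rceil}\ge n/(2c)$ (Theorem~\ref{thm:lower}). When
$\ell=\omega(\log^2\lambda)$, this matches our construction to within a factor
$1+\eps+o(1)$. The case $c=1$ determines the cost of embedding long messages.

\item Assuming a pseudorandom function, we construct a single scheme that resists
coalitions of every polynomial size (Theorem~\ref{thm:unbounded}). The number of blocks
that exposes a user does not depend on how many others take part.

\item We show that short texts can be traced without undetectability
(Theorem~\ref{thm:detectable}). Against an adversary who sees $B$ blocks, \cite{CHS25}
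need $k=\Omega(B)$ and ask whether this can be reduced. We get $k=O(c(\ell+\kappa))$, using
a number of keys that is polynomial in $B$.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\hline
 & Blocks $k$ & Detector calls & Time in $n$ & Detects one block\\
\hline
\cite{CHS25} & $O(c^2\log^2(c)\,\ell\kappa)$ & $O(c^2\log^2(c)\,\ell\kappa)$ & linear & yes\\
Theorem~\ref{thm:scan} & $O(c(\ell+\kappa))$ & $O(c(\ell+\kappa))$ & linear & yes\\
Theorem~\ref{thm:main} & $(1+\eps)c\ell/\log t+O(c\kappa)$ & $t$ & polylog & yes\\
Theorem~\ref{thm:unbounded} & $(1+\eps)c\ell/\log t+O(c\kappa\lceil\kappa/\log t\rceil)$ & $ct$ & polylog & no\\
\hline
Theorem~\ref{thm:lower} & more than $c\log(n/2c)/\log(t+1)-c$ & $t$ & & \\
\hline
\end{tabular}
\caption{Black-box multi-user watermarks. The last row is a lower bound. The scheme of
Theorem~\ref{thm:unbounded} does not depend on $c$.}\label{tab}
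\end{table}

\subsection{Related work}

Undetectable watermarks are due to Christ, Gunn, and Zamir \cite{CGZ24}, whose scheme
satisfies our hypothesis \cite[Appendix~A]{CHS25}. The closest work to ours is
\cite{CHS25}, which to our knowledge gives the best previous generic reduction. We take
from it the definitions, the idea of drawing a random key for each block, and the plan of
applying soundness, robustness, and undetectability in turn. That paper also observes that
its tracer could read both symbols at a position, and it suggests error correction and key
duplication as possible improvements.

Pseudorandom codes \cite{CG24}, and in particular their adaptively robust and ideal
versions \cite{AACDG25}, can place a whole identity in one long contiguous passage that
tolerates substitutions. Lin, Shahabi, and Song \cite{LSS26} construct unforgeable
watermarks. These results come with their own blocks and their own classes of edits, so
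they are incomparable to a generic reduction and are not subject to our lower bound.
Practical multi-bit schemes enumerate messages \cite{FCT23}, assign message positions
pseudorandomly \cite{YAK24}, or embed multi-bit segments protected by an error-correcting
code \cite{Qu25}. Information-theoretic treatments of multi-bit watermarks and of
watermark forensics include \cite{He26,Li26}. Our bounds concern a different resource, the
number of calls to a given detector.

Our codes combine known ideas. The first is a random superimposed code \cite{KS64}, close
to the secret one-level scheme of Chor, Fiat, and Naor \cite{CFN94}. Recovering many
identities from a mixture of random fragments is the subject of probabilistic packet
marking \cite{SWKA00,Adl02}. There, Dean, Franklin, and Stubblefield \cite{DFS02} use
evaluations of polynomials as fragments, and Goodrich \cite{Goo02} links fragments by
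checksums. Linking hashed fragments along an expander is due to Gilbert, Li, Porat, and
Strauss \cite{GLPS14} and to Larsen, Nelson, Nguyen, and Thorup \cite{LNNT16}. We decode
such links by pruning, as in \cite{Upf94}, and then taking a short random walk, as in local
clustering \cite{ST04}. The prefix search in Section~\ref{sec:unbounded} is the dyadic
search of Cormode and Muthukrishnan \cite{CM05}.

\subsection{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:defs} give tools and definitions.
Section~\ref{sec:compiler} defines label codes and turns them into multi-user watermarks.
Section~\ref{sec:codes} builds two codes and proves the main theorem.
Section~\ref{sec:unbounded} removes the collusion bound, and Section~\ref{sec:detectable}
removes undetectability. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are base $2$, and $[n]=\{1,\dots,n\}$. The words \emph{efficient},
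\emph{polynomial}, and \emph{negligible} refer to the security parameter $\lambda$. The set
of users is $[n]$, with $n\ge2$, and $\ell=\lceil\log n\rceil$. The parameters
$\ell,c,k,t,\kappa$ are polynomially bounded positive integers, so $n$ may be exponential.
We always take $\kappa=\omega(\log\lambda)$, which makes $2^{-\kappa}$ negligible.
Constants hidden by $O(\cdot)$ may depend on $\eps$.

\subsection{Language models}

A language model is an efficient randomized algorithm $\Model$ that maps a prompt $Q$ to a
string of polynomially bounded length over a finite token set $\tok$. The string ends in a
termination token $\bot$. As in \cite{CHS25}, models are \emph{prefix-specifiable}: from
$Q$ and a prefix $T$ one can compute a prompt $Q\|T$ such that $\Model(Q\|T)$ is
distributed as the rest of $\Model(Q)$, conditioned on its starting with $T$.

\subsection{Polynomials and expanders}

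Given $b\ge1$, let $d=\lceil\ell/b\rceil$. We identify each user $u$ with a distinct
polynomial $f_u$ of degree less than $d$ over $\F_{2^b}$, by reading the bits of $u-1$ as
coefficients. The Berlekamp--Welch algorithm \cite{WB86} takes pairs $(x,y)$ with distinct
$x$ and runs in polynomial time. It returns a polynomial $f$ of degree less than $d$
whenever the pairs with $y=f(x)$ outnumber the other pairs by at least $d$.

We use $(c+1)$-wise independent functions from users to bit strings. A random polynomial of
degree at most $c$ over a large binary field, with its output truncated, is such a
function.

We also use explicit expanders, obtained by powering the Margulis--Gabber--Galil graphs
\cite[Section~8]{HLW06}. For every $\eta>0$ there is an integer $\Delta$ with the following
property. For every perfect square $r$, one can compute in time $\poly(r)$ a symmetric
stochastic $r\times r$ matrix $A$, whose entries are multiples of $1/\Delta$, such that
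$\|Ay\|_2\le\eta\|y\|_2$ whenever the coordinates of $y$ sum to zero. Separating a vector
from its mean gives, for all $y\in\mathbb{R}^r$ and $Z\subseteq[r]$,
\begin{equation}\label{eq:exp}
  \|Ay\|_2\le\frac{\|y\|_1}{\sqrt r}+\eta\|y\|_2
  \qquad\text{and}\qquad
  \sum_{i,j\in Z}A_{ij}\le\frac{|Z|^2}{r}+\eta|Z|.
\end{equation}
We view $A$ as a graph with $r\Delta$ \emph{arcs}, of which $\Delta A_{ij}$ go from $i$ to
$j$.

\subsection{A tail bound}

\begin{lemma}\label{lem:tail}
Suppose each of $s$ events has probability at most $\rho$, conditioned on any outcome of the
earlier ones. Then the probability that at least $6\rho s$ of them occur is at most
$2^{-6\rho s}$.
\end{lemma}
\begin{proof}
For $j=\lceil6\rho s\rceil$, the probability is at most
$\binom sj\rho^j\le(e\rho s/j)^j\le2^{-j}$.
\end{proof}

\section{Watermarks and attribution}\label{sec:defs}

The definitions in this section follow \cite{CHS25}, except for
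Definition~\ref{def:attr}.

\subsection{Blocks and zero-bit watermarks}

A block-by-block scheme comes with a predicate $\isBlock(\beta;Q)$, which says that the
nonempty string $\beta$ is a \emph{block} for the prompt $Q$. It also comes with a relation
$\hb\bumpeq\beta$, which says that $\hb$ \emph{approximates} $\beta$. Neither depends on the
key. Both are efficient, as the robustness conditions of \cite{CHS25} are required to be.
The sequence $\Blocks(T;Q)=(\beta_1,\beta_2,\dots)$ is found greedily: $\beta_i$ is the
shortest prefix of the remaining text that is a block for
$Q\|\beta_1\|\cdots\|\beta_{i-1}$. The sequence ends when there is no such prefix.

Suppose an adversary submits prompts $Q_i$, receives responses $T_i$, and outputs $\hT$. An
entry of some $\Blocks(T_i;Q_i)$ is \emph{kept} if a substring of $\hT$ approximates it.
The AEB-robustness condition $R_k$ says that at least $k$ blocks are kept.

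\begin{definition}[Zero-bit watermarks]\label{def:zero}
Let $\wat'=(\KeyGen',\Wat',\Detect')$ be efficient algorithms, with $\Detect'$
deterministic, and let $\key\gets\KeyGen'(1^\lambda)$. The scheme $\wat'$ is
\begin{itemize}
\item \emph{undetectable} if no efficient adversary distinguishes the oracle
$\Wat'_\key(\cdot)$ from $\Model(\cdot)$ with non-negligible advantage;
\item \emph{sound} if for each polynomial length bound there is a negligible $\nu$ such that
$\Pr[\Detect'_\key(T)=1]\le\nu$ for every fixed $T$ within that bound;
\item \emph{$R_1$-robustly detectable} if every efficient adversary with adaptive access to
$\Wat'_\key(\cdot)$ has negligible probability of outputting a $\hT$ that keeps a block and
has $\Detect'_\key(\hT)=0$.
\end{itemize}
We call $\wat'$ \emph{admissible} if it has all three properties.
\end{definition}

Admissibility is the hypothesis of \cite[Theorems~5.4 and~6.4]{CHS25}.

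\subsection{Multi-user watermarks}

A multi-user scheme is a tuple $\wat=(\KeyGen,\Wat,\Detect,\Trace)$ of efficient stateless
algorithms. Here $\Wat_\sk(u,Q)$ answers the prompt $Q$ for user $u$. The deterministic
algorithms $\Detect_\sk$ and $\Trace_\sk$ map a text to a bit and to a set of users.
Undetectability, soundness, and $R_1$-robust detection are defined as above, with the
adversary choosing the user in each query. The scheme is \emph{consistent} if
$\Trace_\sk(T)=\emptyset$ whenever $\Detect_\sk(T)=0$.

In the \emph{tracing experiment}, we sample $\sk\gets\KeyGen(1^\lambda)$ and
$\hT\gets\Adv^{\Wat_\sk(\cdot,\cdot)}(1^\lambda)$. The \emph{coalition} $C$ is the set of
users that appear in the queries of $\Adv$. We call $\Adv$ \emph{$c$-bounded} if it is
efficient and always has $|C|\le c$.

\begin{definition}[Robust tracing]\label{def:robust}
$\wat$ is \emph{$R_k$-robust against $c$-collusions} if for every $c$-bounded adversary,
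except with negligible probability, $R_k$ implies
$\emptyset\ne\Trace_\sk(\hT)\subseteq C$.
\end{definition}

In \cite{CHS25} the coalition is fixed in advance. Our constructions allow it to be chosen
adaptively, and our lower bound holds either way. The constructions in fact satisfy a
stronger definition.

\begin{definition}[Attribution]\label{def:attr}
Let $C_s$ be the set of users whose responses contain at least $s$ kept blocks in total.
$\wat$ is \emph{$s$-attributing against $c$-collusions} if for every $c$-bounded adversary,
except with negligible probability,
\[
  C_s\subseteq\Trace_\sk(\hT)\subseteq C.
\]
\end{definition}

By the pigeonhole principle, an $s$-attributing scheme is $R_k$-robust for every
$k>c(s-1)$. Unlike robust tracing, attribution also protects innocent users when few
blocks are kept.

\section{Zero-bit to multi-user watermarks}\label{sec:compiler}

This section contains the cryptographic part of the argument. After it, building a
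multi-user watermark is a combinatorial problem.

\subsection{Label codes}

\begin{definition}[Label codes -- syntax]
A \emph{label code} consists of the following.
\begin{itemize}
\item A set $\Lambda$ of \emph{labels}, and an efficiently enumerable set
$E\subseteq\Lambda$ of \emph{entry labels}.
\item A random function $h$, efficient to sample and to evaluate, that gives each user $u$
a \emph{tag} $h(u)$.
\item For each user $u$, a distribution $X_u$ on $\Lambda$ that can be sampled efficiently
from $u$ and $h(u)$ alone.
\item A deterministic decoder $\Dec^P(h)$ that makes membership queries to a set
$P\subseteq\Lambda$ and outputs a set of users. It outputs $\emptyset$ if
$P\cap E=\emptyset$.
\end{itemize}
We write $\Lambda_C$ for the union of the supports of $X_u$ over $u\in C$.
\end{definition}

\begin{definition}[Label codes -- security]\label{def:code}
A label code is \emph{$(c,s,\delta)$-secure} if there is an efficient predicate $\Good$
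such that the following hold for every set $C$ of at most $c$ users.
\begin{itemize}
\item \emph{Cost.} The decoder makes polynomially many queries whenever
$P\subseteq\Lambda_C$.
\item \emph{No framing.} Condition on any values of the tags of $C$, and fix any
$P\subseteq\Lambda_C$. Then $\Dec^P(h)\subseteq C$ with probability at least $1-\delta$.
\item \emph{Recovery.} Let $u\in C$. Sample $h$, and then independent
$z_1,\dots,z_s\sim X_u$. Then $\Good(h,C,u,z_1,\dots,z_s)$ holds with probability at least
$1-\delta$. When it holds, $u\in\Dec^P(h)$ for every $P$ with
$\{z_1,\dots,z_s\}\subseteq P\subseteq\Lambda_C$.
\end{itemize}
\end{definition}

The predicate $\Good$ is there because a reduction to undetectability has no keys. It
cannot compute $P$, so it must recognize success from the sample alone.

\subsection{Constructing multi-user watermarks}

Figure~\ref{fig} gives the construction. Each label $z$ has an independent zero-bit key
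$\key_z$. The analysis does not depend on the size of $\Lambda$, since a reduction can
sample each key when it is first needed. We stop the loop if $T$ exceeds the length bound
of the model.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}[t]{0.43\textwidth}
\underline{$\KeyGen(1^\lambda)$}\\
Sample $h$\\
For $z\in\Lambda$: $\key_z\gets\KeyGen'(1^\lambda)$\\
Return $\sk=(h,(\key_z)_{z\in\Lambda})$\\[6pt]
\underline{$\Detect_\sk(\hT)$}\\
Return $1$ iff $P^*(\hT)\cap E\ne\emptyset$\\[6pt]
\underline{$\Trace_\sk(\hT)$}\\
Return $\Dec^{P^*(\hT)}(h)$
\end{minipage}}
\fbox{\begin{minipage}[t]{0.47\textwidth}
\underline{$\Wat_\sk(u,Q)$}\\
$T\gets$ the empty string\\
While $T$ does not end in $\bot$:\\
\hspace*{1em}Sample $z\sim X_u$\\
\hspace*{1em}$T'\gets\Wat'_{\key_z}(Q\|T)$\\
\hspace*{1em}If $\Blocks(T';Q\|T)$ is empty: return $T\|T'$\\
\hspace*{1em}Append the first block of $T'$ to $T$\\
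Return $T$
\end{minipage}}
\caption{The multi-user scheme $\wat$ built from $\wat'$ and a label code. Here
$P^*(\hT)=\{z:\Detect'_{\key_z}(\hT)=1\}$, so each membership query costs one call to
$\Detect'$.}\label{fig}
\end{figure}

Because the parsing is greedy, $\Blocks(T;Q)$ is exactly the sequence of blocks appended by
the loop. The \emph{label of a block} is the label drawn in the iteration that appended it.

\begin{claim}[$\wat$ is consistent and sound]\label{clm:sound}
$\wat$ is consistent. If $\wat'$ is sound, then so is $\wat$.
\end{claim}
\begin{proof}
Consistency follows from the syntax of the decoder. Soundness is a union bound over $E$.
\end{proof}

Define the \emph{ideal oracle} by replacing each call to $\Wat'_{\key_z}$ in $\Wat_\sk$
with a call to $\Model$.

\begin{claim}[$\wat$ is undetectable]\label{clm:undet}
If $\wat'$ is undetectable, then $\Wat_\sk$ is indistinguishable from the ideal oracle,
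even given $h$ and all the labels drawn. In particular, $\wat$ is undetectable.
\end{claim}
\begin{proof}
An efficient distinguisher causes polynomially many labels to be used. Number them in order
of first use. In hybrid $j$, the calls for the first $j$ labels go to $\Model$. A reduction
simulates hybrid $j-1$ or hybrid $j$ by using its own oracle for the $j$th label and
sampling everything else itself. So adjacent hybrids are indistinguishable.

Whether a block ends at a given token depends only on the tokens so far. By
prefix-specifiability, resampling the rest of the response at that point does not change
its distribution. The ideal oracle therefore answers $(u,Q)$ with a sample of $\Model(Q)$.
\end{proof}

\subsection{Robustness of the construction}

\begin{lemma}[$\wat$ inherits the security of the code]\label{lem:transfer}
Suppose $\wat'$ is admissible and the label code is $(c,s,\delta)$-secure. Then for every
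$c$-bounded adversary,
\[
  \Pr\bigl[C_s\subseteq\Trace_\sk(\hT)\subseteq C\bigr]\ge1-(c+1)\delta-\negl(\lambda).
\]
If $E=\Lambda$, then $\wat$ is also $R_1$-robustly detectable.
\end{lemma}
\begin{proof}
Write $P^*=P^*(\hT)$ and $P=P^*\cap\Lambda_C$. We bound four failure events in the tracing
experiment.

\paragraph{Step 1 (Soundness)}
Except with negligible probability, $\Dec^{P^*}(h)$ and $\Dec^P(h)$ have the same
execution. To see this, expose $h$ and run the adversary, exposing keys as they are used.
Then expose the remaining keys of $\Lambda_C$. This determines $\hT$, $P$, and the
polynomially many queries of $\Dec^P(h)$. The keys outside $\Lambda_C$ are still fresh. By
soundness and a union bound, with overwhelming probability none of the queries outside
$\Lambda_C$ lies in $P^*$.

\paragraph{Step 2 (Robustness)}
Except with negligible probability, the label of every kept block lies in $P^*$, and hence
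in $P$. Otherwise we attack $\wat'$ as follows. Guess the position of an offending label in
the order of first use. Simulate the experiment, using the challenge oracle for that label,
and output $\hT$. The kept block is the first block of one of the oracle's responses, so
$R_1$ holds and detection fails. The guess costs a polynomial factor. This step also proves
the last sentence of the lemma.

\paragraph{Step 3 (Undetectability)}
Consider the event that for some $u\in C_s$, the labels $z_1,\dots,z_s$ of the first $s$
kept blocks of $u$ violate $\Good(h,C,u,z_1,\dots,z_s)$. It can be recognized efficiently
from $h$, the labels, and the adversary's queries, responses, and output. By
Claim~\ref{clm:undet}, its probability changes negligibly if we use the ideal oracle.

With the ideal oracle, the adversary's view is independent of $h$ and of the coins used to
draw labels. Condition on that view, which fixes $C$, $C_s$, and the kept blocks. Then $h$
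has its original distribution, and $z_1,\dots,z_s$ are independent samples from $X_u$. So
the event has probability at most $c\delta$.

\paragraph{Step 4 (No framing)}
Return to the real experiment, and fix the keys and all coins except those of $h$. Until
$\hT$ is output, the experiment reads $h$ only at the queried users. Conditioning on what
it has read is thus the same as conditioning on the tags of a fixed set $C$. This
determines $\hT$ and $P$. Hence $\Dec^P(h)\subseteq C$ except with probability $\delta$.

\medskip
Suppose none of the four failures occurs. Then $\Trace_\sk(\hT)=\Dec^P(h)\subseteq C$. For
each $u\in C_s$, the set $P\subseteq\Lambda_C$ contains a sample that satisfies $\Good$, so
$u$ is accused.
\end{proof}

\section{Building label codes}\label{sec:codes}

Both codes in this section have polynomially many labels, and $E=\Lambda$.

\subsection{Polynomially many users}\label{sec:scan}

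We start in the setting of \cite{CHS25}, where the tracer has time to examine each user.

\begin{theorem}[$\wat$ is attributing, with a linear-time tracer]\label{thm:scan}
Let $\wat'$ be admissible and let $n$ be polynomial. Let $b\ge2$ be an integer with $2^b$
polynomial, and put $a=\lceil(\ell+\kappa)/b\rceil$. There is a multi-user scheme with at
most $6ca\,8^b$ zero-bit keys that is consistent, sound, undetectable, $R_1$-robustly
detectable, and $3a$-attributing against $c$-collusions.
\end{theorem}
\begin{proof}
Let $m=a2^b$, and let $q$ be the least power of two that is at least $3c\,4^b$. Take
$\Lambda=[m]\times[q]$, and let $h:[n]\to[q]^m$ be $(c+1)$-wise independent. A sample of
$X_u$ is $(x,h(u)_x)$ for a uniform \emph{position} $x\in[m]$. The decoder queries every
label and accuses each user who has at least $a$ labels in $P$.

Given the tags of $C$, the $m$ labels of a user $v\notin C$ lie in $\Lambda_C$
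independently, each with probability at most $c/q$. So some innocent user is accused with
probability at most
\[
  n\binom ma\Bigl(\frac cq\Bigr)^a\le n\Bigl(\frac{e2^b}{3\cdot4^b}\Bigr)^a
  \le n2^{-ab}\le2^{-\kappa}.
\]
Let $\Good$ say that the sample contains at least $a$ distinct positions. This implies that
$u$ is accused. For a sample of size $s$, it fails with probability at most
\begin{equation}\label{eq:few}
  \binom ma\Bigl(\frac am\Bigr)^s\le(e2^b)^a\,2^{-bs}\le2^{2ab-bs},
\end{equation}
which is at most $2^{-\kappa}$ for $s=3a$. The code is thus $(c,3a,2^{-\kappa})$-secure.
Apply Claims~\ref{clm:sound} and~\ref{clm:undet} and Lemma~\ref{lem:transfer}.
\end{proof}

For $b=2$, this uses $O(c(\ell+\kappa))$ keys and traces from
$3c\lceil(\ell+\kappa)/2\rceil$ blocks.

\subsection{Exponentially many users}\label{sec:main}

We now state the main theorem.

\begin{theorem}[$\wat$ is attributing, with a fast tracer]\label{thm:main}
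For every constant $\eps>0$ there is a constant $K$ such that the following holds. Let
$\wat'$ be admissible, and let $t\ge(2c\ell\kappa)^K$. There is a multi-user scheme with at
most $t$ zero-bit keys that is consistent, sound, undetectable, $R_1$-robustly detectable,
and $s$-attributing against $c$-collusions, for some
\[
  s\le(1+\eps)\frac{\ell}{\log t}+K\kappa.
\]
In particular, it is $R_{cs}$-robust against $c$-collusions. Each of $\Detect$ and $\Trace$
makes at most $t$ calls to $\Detect'$ and takes $\poly(t,\lambda)$ additional time.
\end{theorem}

Most of each label is an evaluation of the polynomial $f_u$. The difficulty is to tell
which evaluations belong to the same user. For this purpose the tag is a vector of $r$
short symbols, and each label carries the two symbols at the ends of an arc of an expander.
The labels of one user then form a copy of most of the expander. This copy shares few
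vertices with the other copies, so a short random walk spreads over it without leaving it.

\paragraph{Parameters}
We may assume $\eps\le1/30$. Put $\eta=\eps^2/1000$ and $\gamma=\eta^2/4$. Let $r$ be the
least perfect square that is at least $\kappa/\gamma$, and let $A$ and $\Delta$ be as in
\eqref{eq:exp}. Put $\tau=\lceil\log r\rceil+1$, and let $q$ be the least power of two that
is at least $cr2^\tau$. Define
\[
  b=\lfloor(1-\eps)\log t\rfloor,\qquad d=\lceil\ell/b\rceil,\qquad
  s=\Bigl\lceil\max\Bigl\{\frac{d}{1-3\eps},\ \frac{r\Delta+\kappa}{\gamma}\Bigr\}\Bigr\rceil.
\]
Let $m$ be the least multiple of $r\Delta$ that is at least $6s/\eps$. Since
$r\Delta\le s$, we have $m\le7s/\eps$.

Whatever the value of $b\ge1$, we have $m=O(\ell+\kappa)$ and $q=O(c\kappa^2)$. So for large
enough $K$,
\[
  mq^2\le t^\eps,\qquad m\le2^b,\qquad b\ge(1-2\eps)\log t.
\]

\paragraph{Labels}
Fix $m$ elements of $\F_{2^b}$, called \emph{positions}. Assign an arc of $A$ to each
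position, using all arcs equally often. Let $h:[n]\to[q]^r$ be $(c+1)$-wise independent. To
sample $X_u$, pick a uniform position $x$, let $i\to j$ be its arc, and output
\[
  \bigl(x,\ h(u)_i,\ h(u)_j,\ f_u(x)\bigr).
\]
There are $mq^22^b\le t$ possible labels.

\paragraph{Decoding}
The decoder queries every label and then proceeds as follows.
\begin{enumerate}
\item Form a weighted undirected graph on $[r]\times[q]$. For each
$(x,\alpha,\alpha',y)\in P$, where $x$ has arc $i\to j$, join $(i,\alpha)$ to $(j,\alpha')$
by an edge of weight $A_{ij}$. An edge that is proposed several times is included once. A
loop counts once toward the weighted degree.
\item Delete, all at once, the vertices that have two neighbors with the same first
coordinate. Every weighted degree is now at most $1$. Then repeatedly delete vertices of
weighted degree less than $1-3\eta$. Take the weighted adjacency matrix of what remains,
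and add to its diagonal so that each row sums to $1$. This gives a symmetric stochastic
matrix $M$.
\item For each remaining vertex $w$, do the following.
\begin{enumerate}
\item Compute the distribution of the walk from $w$ after $\tau$ steps of $M$. For each
$i\in[r]$, let $g_i$ be the least symbol that maximizes the probability of $(i,g_i)$.
\item For each position $x$, with arc $i\to j$, look for a label of the form
$(x,g_i,\cdot,y)$ in $P$. If there are any, record the pair $(x,y)$ from the first.
\item Run Berlekamp--Welch on the recorded pairs. If it returns $f_v$ for a user $v$, and
$h(v)$ agrees with $g$ in at least $r/2$ coordinates, accuse $v$.
\end{enumerate}
\end{enumerate}
This takes time $\poly(t)$. If $P=\emptyset$, no vertex remains and nobody is accused.

\begin{claim}[No framing]\label{clm:frame}
The code satisfies the no-framing condition with error $2^{-\kappa}$.
\end{claim}
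\begin{proof}
Step 3(c) tests at most $rq$ pairs $(v,g)$, and these depend only on $P$. If $v\notin C$,
then $h(v)$ is uniform given the tags of $C$, so the test passes with probability at most
$2^rq^{-r/2}$. As $q\ge r\ge2^{10}$, the total is at most
$2^rq^{2-r/2}\le2^{20-4r}\le2^{-\kappa}$.
\end{proof}

Now fix $u\in C$ and a sample of $s$ labels from $X_u$. Let $J$ be the set of indices $i$
such that $h(v)_i=h(u)_i$ for some $v\in C\setminus\{u\}$. Call an arc \emph{sampled} if it
is the arc of a sampled position. Let $\Good$ be the conjunction of three conditions:
\begin{itemize}
\item[(G1)] $|J|\le\gamma r/\tau$;
\item[(G2)] at most $\gamma r\Delta$ arcs are not sampled;
\item[(G3)] the sample contains at least $(1-\eps)s$ distinct positions.
\end{itemize}

\begin{claim}[Most samples are good]\label{clm:good}
$\Good$ fails with probability at most $3\cdot2^{-\kappa}$.
\end{claim}
\begin{proof}
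The indices lie in $J$ independently, each with probability at most $c/q$. With
$j=\lceil\gamma r/\tau\rceil$, condition (G1) fails with probability at most
$(rc/q)^j\le2^{-\tau j}\le2^{-\gamma r}\le2^{-\kappa}$. A union bound over sets of arcs
shows that (G2) fails with probability at most $2^{r\Delta}(1-\gamma)^s\le2^{-\kappa}$.
Finally, each position repeats an earlier one with conditional probability at most
$s/m\le\eps/6$. By Lemma~\ref{lem:tail}, (G3) fails with probability at most
$2^{-\eps s}\le2^{-\kappa}$.
\end{proof}

For the next three claims, assume $\Good$, and let $P\subseteq\Lambda_C$ be any set that
contains the sample. Write $w_i=(i,h(u)_i)$. If $i\notin J$, then every label in $P$ that
puts the symbol $h(u)_i$ at index $i$ is a label of $u$. Hence
\begin{equation}\label{eq:private}
  \text{for $i\notin J$, every neighbor of $w_i$ has the form $w_j$.}
\end{equation}
Let $W$ be the set of vertices $w_i$ with $i\notin J$ that remain after Step 2.

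\begin{claim}[Most of the copy remains]\label{clm:core}
$|W|\ge(1-\eta)r$.
\end{claim}
\begin{proof}
Let $Z_0$ consist of $J$ together with the indices at which more than an $\eta$ fraction of
the outgoing arcs are not sampled. By (G1) and (G2),
$|Z_0|\le\gamma r+\gamma r/\eta\le\eta r/2$. Start from $Z=Z_0$. While some $i\notin Z$ has
$\sum_{j\in Z}A_{ij}>2\eta$, add it to $Z$.

We claim that the process ends with $|Z|\le\eta r$. If $Z_0$ is empty, nothing is added.
Otherwise, suppose $|Z|$ reaches $2|Z_0|$. By the symmetry of $A$, each addition raised
$\sum_{i,j\in Z}A_{ij}$ by more than $4\eta$, so this sum exceeds $4\eta|Z_0|=2\eta|Z|$. But
$|Z|\le\eta r$, so \eqref{eq:exp} bounds the sum by $2\eta|Z|$. This is a contradiction.

Consider the vertices $w_i$ with $i\notin Z$. By \eqref{eq:private}, they survive the first
deletion in Step 2. At most an $\eta$ fraction of the arcs out of such an $i$ are not
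sampled, and at most a $2\eta$ fraction end in $Z$. So each of these vertices has edges of
total weight at least $1-3\eta$ to vertices of the same kind. None of them can be the first
to be deleted.
\end{proof}

Given the vector $g$ from Step 3(a), call an index $i$ \emph{clean} if $i\notin J$ and
$g_i=h(u)_i$.

\begin{claim}[A walk finds the tag]\label{clm:walk}
For some starting vertex $w\in W$, all but $86\eta r$ indices are clean.
\end{claim}
\begin{proof}
Start the walk at a uniform vertex of $W$. Since $M$ is doubly stochastic, each vertex has
probability at most $1/|W|$ at every time. By \eqref{eq:private}, the walk can leave $W$
only by stepping to some $w_j$ with $j\in J$. So it leaves within $\tau$ steps with
probability at most $\tau|J|/|W|\le\gamma/(1-\eta)\le\eta$. Fix a starting vertex $w\in W$
for which this probability is at most $\eta$.

Let $p^{(j)}_i$ be the probability that the walk from $w$ is at $w_i$ at time $j$ and has
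stayed in $W$ throughout. Step 2 added at most $3\eta$ to each diagonal entry, so
$0\le p^{(j+1)}\le(A+3\eta I)p^{(j)}$ in every coordinate. By \eqref{eq:exp},
\[
  \|p^{(j+1)}\|_2\le r^{-1/2}+4\eta\|p^{(j)}\|_2.
\]
Put $p=p^{(\tau)}$. Iterating from $\|p^{(0)}\|_2=1$, and using $\eta\le1/100$, we get
\[
  \|p\|_2\le\frac{r^{-1/2}}{1-4\eta}+(4\eta)^\tau\le(1+9\eta)r^{-1/2}.
\]
We also have $\|p\|_1\ge1-\eta$. Therefore
\[
  \sum_{i}\Bigl(p_i-\frac1r\Bigr)^2=\|p\|_2^2-\frac{2\|p\|_1}{r}+\frac1r
  \le\frac{(1+19\eta)-2(1-\eta)+1}{r}=\frac{21\eta}{r}.
\]
It follows that at most $84\eta r$ indices have $p_i<1/(2r)$. Every other index has
$w_i\in W$, so it is outside $J$. If such an index is not clean, then the vertex $(i,g_i)$
lies outside $W$ and has probability at least $1/(2r)$ at time $\tau$. The total
probability outside $W$ is at most $\eta$, so this happens for at most $2\eta r$ indices.
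\end{proof}

\begin{claim}[Recovery]\label{clm:rec}
The decoder accuses $u$.
\end{claim}
\begin{proof}
Take $w$ from Claim~\ref{clm:walk}. Call a position clean if its arc starts at a clean
index. At most $86\eta m\le602\eta s/\eps\le\eps s$ positions are not clean. A pair recorded
at a clean position comes from a label of $u$, so it agrees with $f_u$. A pair is recorded
at every clean position in the sample. By (G3), at least $(1-2\eps)s$ recorded pairs agree
with $f_u$, and at most $\eps s$ do not. The difference is at least $(1-3\eps)s\ge d$, so
Berlekamp--Welch returns $f_u$. The final test passes because $86\eta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{clm:frame}, \ref{clm:good}, and~\ref{clm:rec}, the code is
$(c,s,3\cdot2^{-\kappa})$-secure. Apply Claims~\ref{clm:sound} and~\ref{clm:undet} and
Lemma~\ref{lem:transfer}. Our parameters give
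\[
  s\le\frac{\ell}{(1-2\eps)(1-3\eps)\log t}+O(\kappa)
  \le(1+6\eps)\frac{\ell}{\log t}+O(\kappa).
\]
Replacing $\eps$ by $\eps/6$ and enlarging $K$ completes the proof.
\end{proof}

\subsection{Embedding messages}

An $L$-bit watermark embeds a message in place of a user. It is \emph{losslessly
$R_k$-robust} if, for every fixed message, the whole message is extracted whenever $k$
blocks are kept, except with negligible probability. Soundness asks that nothing be
extracted from a fixed text. The construction of \cite[Theorem~5.4]{CHS25} has
$k=O(L\lambda)$. Placing one bit in each block cannot give $k<L$, even with error
correction.

\begin{corollary}[$L$-bit watermarks]\label{cor:lbit}
Let $\eps$ and $K$ be as in Theorem~\ref{thm:main}, let $\wat'$ be admissible, and let
$t\ge(2L\kappa)^K$. There is a sound, undetectable, losslessly $R_k$-robust $L$-bit scheme
with at most $t$ zero-bit keys and $k\le(1+\eps)L/\log t+K\kappa$.
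\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $c=1$ and $n=2^L$, treating messages as users. Extract the
output of $\Trace$ if it is a singleton, and extract nothing otherwise.
\end{proof}

\section{Watermarking without a collusion bound}\label{sec:unbounded}

If there are only polynomially many labels, a large enough coalition may hold almost all of
them. We now use exponentially many labels, and arrange them so that each positive answer
tells the tracer where to look next.

\begin{theorem}[$\wat$ is attributing against all coalitions]\label{thm:unbounded}
Assume that pseudorandom functions exist. For every constant $\eps>0$ there is a constant
$K$ such that the following holds. Let $\wat'$ be admissible, and let
$t\ge(2\ell\kappa)^K$. There is a single consistent, sound, undetectable multi-user scheme
that is $s$-attributing against $c$-collusions for every polynomial $c$, where
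\[
  s\le(1+\eps)\frac{\ell}{\log t}
  +K\kappa\Bigl\lceil\frac{\min\{\ell,\kappa\}}{\log t}\Bigr\rceil.
\]
$\Detect$ makes at most $t$ calls to $\Detect'$. $\Trace$ always runs in time
$\poly(\lambda,|\hT|)$. Against a $c$-bounded adversary it makes at most $ct$ calls, except
with negligible probability.
\end{theorem}
\begin{proof}
We may assume $\eps\le1/30$. Put $b=\lfloor(1-\eps)\log t\rfloor$, $d=\lceil\ell/b\rceil$,
and
\[
  D=\Bigl\lceil\frac{\min\{\ell,\kappa\}}{b}\Bigr\rceil,\qquad
  s=\Bigl\lceil\max\Bigl\{\frac{d}{1-12\eps},\ \frac{2\kappa(D+1)}{\eps}\Bigr\}\Bigr\rceil,
  \qquad m=\lceil s/\eps\rceil.
\]
Then $D\le\kappa$ and $m=O(\ell+\kappa^2)$. For large enough $K$ we have $4Dm\le t^\eps$,
$m\le2^b$, and $b\ge(1-2\eps)\log t$. The stated bound on $s$ follows after rescaling
$\eps$. As before, fix $m$ positions in $\F_{2^b}$.

\paragraph{Labels}
Tags lie in $\F_{2^b}^D$. If $\ell\le\kappa$, let $h(u)$ be the coefficient vector of $f_u$.
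Otherwise let $h$ be pairwise independent. In both cases, two given users share a tag with
probability at most $2^{-\kappa}$. User $u$ has $D+1$ \emph{control labels},
\[
  (\mathtt{path},h(u)_1,\dots,h(u)_j)\ \text{ for }j\in[D],
  \qquad\text{and}\qquad(\mathtt{name},u).
\]
It also has a \emph{data label} $(\mathtt{data},h(u),x,f_u(x))$ for each position $x$. A
sample of $X_u$ is a uniform control label with probability $\eps$, and a uniform data
label otherwise. The entry labels are the $2^b$ path labels of length one.

\paragraph{Decoding}
The decoder queries the entry labels. When it finds a path label of length less than $D$ in
$P$, it queries all $2^b$ extensions by one symbol. When it finds a full tag $g$, it
queries all $m2^b$ labels $(\mathtt{data},g,x,y)$. If those in $P$ cover $d$ distinct
positions, it interpolates through $d$ of them with distinct positions. If the result is
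$f_v$ for a user $v$, and $(\mathtt{name},v)\in P$, it accuses $v$.

\paragraph{Security of the code}
Let $|C|\le c$ and $P\subseteq\Lambda_C$. There are at most $Dc$ path labels in $P$, so the
decoder makes at most $(Dc+1)(m2^b+1)\le4Dm2^bc\le ct$ queries. No innocent user is
accused, since the name label of such a user is not in $\Lambda_C$.

Let $\Good$ say that no other member of $C$ has the tag of $u$, and that the sample
contains every control label of $u$ and at least $d$ distinct data labels. Then the search
reaches $h(u)$. All the data labels that it finds there agree with $f_u$, so $u$ is accused.

The tag is shared with probability at most $c2^{-\kappa}$. Some control label is missed
with probability at most $(D+1)e^{-\eps s/(D+1)}\le(\kappa+1)e^{-2\kappa}\le2^{-\kappa}$.
Each draw fails to be a new data label with conditional probability at most
$\eps+s/m\le2\eps$. By Lemma~\ref{lem:tail}, there are at least $(1-12\eps)s\ge d$ distinct
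data labels, except with probability $2^{-12\eps s}\le2^{-\kappa}$. The code is therefore
$(c,s,(c+2)2^{-\kappa})$-secure for every polynomial $c$.

With independent keys, Section~\ref{sec:compiler} now gives all the security properties.
Step 1 of Lemma~\ref{lem:transfer} gives the bound on the number of calls. Two changes make
the scheme efficient.

\paragraph{Bounding the search}
First, $\Trace$ stops and outputs $\emptyset$ once it has found
$N=\lambda+(|\hT|+1)\lceil\log(2|\tok|)\rceil$ path labels. We show that this almost never
happens, however large the coalition is.

Fix a text whose length is at most the running time of the adversary, and let $\nu$ be the
soundness error for that length bound. The path labels queried are distinct. So, over the
keys, each is accepted with probability at most $\nu$ given the earlier answers. If $N$ of
them are accepted, this happens within the first $2^bN$ path queries. For large $\lambda$,
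the probability is at most
\[
  \binom{2^bN}{N}\nu^N\le(e2^b\nu)^N\le2^{-N}.
\]
The texts of length $j$ contribute at most $|\tok|^j2^{-N}\le2^{-\lambda-j-1}$ in total.
Summing over $j$, we find that with probability at least $1-2^{-\lambda}$ the search is not
stopped on any text that the adversary could output.

\paragraph{Compressing the keys}
Second, we sample and store only the keys of the entry labels. For any other label $z$, we
obtain $\key_z$ by running $\KeyGen'$ on coins given by a pseudorandom function at $z$. The
undetectability and tracing experiments are now efficient, and so are the tests of their
outcomes. Hence this change has negligible effect on them. Soundness involves only the
entry labels, and consistency holds for all keys.
\end{proof}

This scheme is not $R_1$-robustly detectable, because most blocks do not carry an entry
label. By consistency, it does detect any text that keeps $s$ blocks of one user.

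\section{Tracing when the watermark is detectable}\label{sec:detectable}

Only Step 3 of Lemma~\ref{lem:transfer} uses undetectability. Without it, the adversary may
be able to read the labels and choose which ones to keep. We can still succeed if
\emph{every} $s$ of the labels drawn form a good sample. The following theorem carries out
a form of the key duplication proposed in \cite[Section~7.2]{CHS25}.

\begin{theorem}[$\wat$ is attributing, without undetectability]\label{thm:detectable}
Let $\wat'$ be sound and $R_1$-robustly detectable, and let $n$ and $B\ge2$ be polynomial.
Put $b=\lceil2\log B\rceil$ and $a=\lceil(\ell+\kappa)/b\rceil$. There is a consistent,
sound, $R_1$-robustly detectable multi-user scheme with at most $48caB^6$ zero-bit keys. It
is $6a$-attributing against every $c$-bounded adversary whose number of queries plus number
of blocks received is at most $B$.
\end{theorem}
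\begin{proof}
Use the code from Theorem~\ref{thm:scan} with $s=6a$. At most $B$ labels are drawn in the
experiment. Their positions are uniform and independent, whichever users are queried, so we
may draw $B$ positions in advance. By \eqref{eq:few}, the probability that some $s$ of these
draws contain fewer than $a$ distinct positions is at most
\[
  B^s\,2^{2ab-bs}\le2^{2ab-bs/2}=2^{-ab}\le2^{-\kappa}.
\]
This replaces Step 3 of Lemma~\ref{lem:transfer}. The other steps and
Claim~\ref{clm:sound} apply as they stand.
\end{proof}

Unlike the scheme of \cite[Section~7]{CHS25}, this one must know $B$ at setup. In exchange,
the number of blocks that it needs does not grow with $B$.

\section{How many blocks are necessary?}\label{sec:lower}

A generic reduction has to work for every notion of approximation. We exhibit one under
which a block can be paraphrased so that only its key survives. The tracer then learns one
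thing from each block: which of its $t$ calls was the first to use the right key.

We work relative to a randomly chosen oracle, and probabilities include that choice.
Adversaries may query the oracle. A multi-user scheme is \emph{black-box} if its algorithms
access the oracle only through $\Model$, $\KeyGen'$, $\Wat'$, $\Detect'$, $\isBlock$, and
$\bumpeq$, at the given security parameter. They may call these on any inputs and coins,
and they need not resemble Figure~\ref{fig}. The constructions of \cite{CHS25} and of this
paper are black-box, and their proofs remain valid relative to an oracle.

\begin{theorem}[Black-box lower bound]\label{thm:lower}
Relative to a suitable oracle, there are a prefix-specifiable model and an admissible
zero-bit scheme $\wat'$ with the following property. Let $\wat$ be a black-box multi-user
scheme for $n$ users that is undetectable and $R_k$-robust against $c$-collusions. Suppose
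that $\Trace$ makes at most $t$ calls to $\Detect'$ on texts of length at most
$6\lambda(k+c)$. Then, for all large enough $\lambda$,
\[
  (t+1)^{\lceil k/c\rceil}\ge\frac{n}{2c},
  \qquad\text{and hence}\qquad
  k>c\cdot\frac{\log(n/2c)}{\log(t+1)}-c.
\]
\end{theorem}

\subsection{A scheme that tolerates paraphrasing}

The oracle consists of two independent uniformly random functions,
\[
  H:\bits^\lambda\times\bits^\lambda\to\bits^{4\lambda}
  \qquad\text{and}\qquad
  \src:\bits^{6\lambda}\to\bits^{5\lambda},
\]
and a sampler $\Para$. On input $\beta$, the sampler returns a fresh uniform element of
$\src^{-1}(\beta)$, or $\beta$ itself if that set is empty.

The tokens are $0,1,\bot$. On a prompt $1^w0\,T$, where $T$ is a bit string of length at
most $w$, the model outputs $w-|T|$ uniform bits and then $\bot$. On other prompts it
outputs $\bot$. This model is prefix-specifiable. Let $Q_0=1^{5\lambda}0$. The blocks for
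$Q_0$ are the strings in $\bits^{5\lambda}$, and other prompts have no blocks. Let
$\hb\bumpeq\beta$ hold if $\beta\in\bits^{5\lambda}$ and either $\hb=\beta$ or
$\src(\hb)=\beta$.

Keys are uniform in $\bits^\lambda$. We say that $\key$ \emph{marks} the strings
$\rho\|H(\key,\rho)$ for $\rho\in\bits^\lambda$. On the prompt $Q_0$, the algorithm
$\Wat'_\key$ outputs a uniform string marked by $\key$, followed by $\bot$. On other prompts
it runs the model. Finally, $\Detect'_\key(T)=1$ if some substring of $T$ approximates a
string marked by $\key$.

Call $H$ \emph{separating} if no string is marked by two keys. By a union bound, this fails
with probability at most $2^{3\lambda}\cdot2^{-4\lambda}=2^{-\lambda}$.

\begin{claim}[$\wat'$ is admissible]
$\wat'$ is undetectable, sound, and $R_1$-robustly detectable.
\end{claim}
\begin{proof}
Robustness holds with probability $1$ by the definition of $\Detect'$. If $H$ is separating,
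then at most $2|T|$ keys accept any given text $T$, which gives soundness. For
undetectability, note that $\src$ and $\Para$ are independent of $H$ and $\key$. The
responses to $Q_0$ are therefore uniform and independent until a value of $\rho$ repeats or
the adversary queries $H(\key,\cdot)$. With polynomially many queries, both events have
negligible probability.
\end{proof}

\subsection{The attack}

Let $s=\lceil k/c\rceil$. The adversary picks users $u_1,\dots,u_c$ uniformly and
independently. It queries each of them $s$ times on $Q_0$, and obtains blocks
$\beta_1,\dots,\beta_{cs}$. If a response contains no block, it uses $0^{5\lambda}$ in its
place. It computes $\hb_j\gets\Para(\beta_j)$ for each $j$ and outputs
$\hT=\hb_1\|\cdots\|\hb_{cs}$.

By undetectability, all the responses contain a block with overwhelming probability, and
then $R_k$ holds. So robustness implies that
\begin{equation}\label{eq:success}
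  \Pr\bigl[\Trace_\sk(\hT)\ne\emptyset\ \text{ and }\
  \min\Trace_\sk(\hT)\in\{u_1,\dots,u_c\}\bigr]\ge1-\negl(\lambda).
\end{equation}
The coalition is chosen before any query. By averaging, \eqref{eq:success} also follows
from robustness against coalitions that are fixed in advance and known to the adversary.

We first make the paraphrases independent of their sources. In the \emph{modified
experiment}, $\Para(\beta)$ returns a uniform $\hb\in\bits^{6\lambda}$ and overwrites
$\src(\hb)$ with $\beta$.

\begin{claim}[Paraphrases look fresh]\label{clm:lazy}
The probability in \eqref{eq:success} changes negligibly in the modified experiment.
\end{claim}
\begin{proof}
We compare the probabilities of transcripts, as in \cite{Pat08}. Fix $H$ and all coins
outside $\Para$. The whole experiment, including $\Trace$, makes at most $p=\poly(\lambda)$
queries to $\src$ and $\Para$. Consider a transcript of the modified experiment in which
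each answer of $\Para$ is a point that has not been read or returned before. Such
transcripts have total probability at least $1-p^22^{-6\lambda}$.

Suppose the transcript reads $\src$ at $i$ new points. Its probability in the modified
experiment is $2^{-5\lambda i}2^{-6\lambda cs}$. Its probability in the original experiment
is
\[
  2^{-5\lambda(i+cs)}\ \Ex\Bigl[\prod_{j=1}^{cs}\frac{1}{|\src^{-1}(\beta_j)|}\Bigr],
\]
where the expectation is conditioned on the $i+cs$ values of $\src$ that the transcript
specifies. Each preimage has conditional expected size at most $2^\lambda+p$. The function
$\prod_j1/y_j$ is convex for positive $y_j$, so by Jensen's inequality the expectation is at
least $(2^\lambda+p)^{-cs}$. The ratio of the original probability to the modified one is
thus at least $(1+p2^{-\lambda})^{-cs}\ge1-p^22^{-\lambda}$. It follows that the statistical
distance is at most $2p^22^{-\lambda}$.
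\end{proof}

We work in the modified experiment from now on, and we condition on $H$ being separating.
Let $\omega$ consist of $H$, the table of $\src$ before it is overwritten, $\sk$, the
strings $\hb_j$, and any coins used in the calls made by $\Trace$. Given $\omega$, the users
are uniform and independent. Given $\omega$ and the users, the blocks $\beta_j$ are
independent, and the distribution of each depends only on $\omega$ and its own user. This
uses the fact that $\Wat$ keeps no state.

Define the \emph{blind run} of $\Trace_\sk(\hT)$ by answering ``no'' to each of its direct
queries of the form $\hb_j\bumpeq\beta$. All other calls, including those to $\Detect'$, are
answered correctly.

\begin{claim}[Each block has few effects]\label{clm:count}
Let $I\subseteq[cs]$, and fix $\omega$ and $(\beta_j)_{j\notin I}$. As $(\beta_j)_{j\in I}$
varies, the blind run has at most $(t+1)^{|I|}$ different executions.
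\end{claim}
\begin{proof}
For $j\in I$, let $\theta_j\in[t]\cup\{\infty\}$ be the index of the first call to
$\Detect'$ whose key marks $\beta_j$. We show that $(\theta_j)_{j\in I}$ determines the
execution. The input to $\Trace$ is fixed by $\omega$. The only answers that can depend on
$\beta_j$ are those of $\Detect'$, and they depend only on whether the key in the call
marks $\beta_j$. Before call $\theta_j$, it does not. From that call on, it does exactly
when it equals the key of call $\theta_j$, because $H$ is separating. By induction on the
calls, every answer is determined.
\end{proof}

\begin{claim}[The tracer does not find a source]\label{clm:blind}
The blind run equals the actual run except with negligible probability.
\end{claim}
\begin{proof}
The runs differ only if the blind run asks whether $\hb_j\bumpeq\beta_j$ for some $j$. Fix
$j$, and condition on $\omega$, the users, and the other blocks. Let $\mu$ be the
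conditional distribution of $\beta_j$, and let $p$ bound the running time of $\Trace$. By
Claim~\ref{clm:count} with $I=\{j\}$, all possible executions together test at most
$(t+1)p$ strings. So the overall probability that $\beta_j$ is tested is at most
\[
  (t+1)p\cdot\Ex\Bigl[\max_\beta\mu(\beta)\Bigr]
  \le(t+1)p\cdot\Bigl(\Ex\sum_\beta\mu(\beta)^2\Bigr)^{1/2}.
\]
The last expectation is the probability that two queries on $Q_0$ by the same random user
give the same block. For $\Model$ this probability is $2^{-5\lambda}$, so by undetectability
it is negligible for $\wat$. A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v$ be the least user accused by the blind run, if there is one. Fix $i\in[c]$, and let
$I$ index the $s$ blocks obtained from the queries for $u_i$. Condition on $\omega$ and on
the blocks outside $I$. The user $u_i$ is still uniform in $[n]$. By
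Claim~\ref{clm:count}, $v$ lies in a fixed set of size at most $(t+1)^s$. Hence
$\Pr[v=u_i]\le(t+1)^s/n$.

Sum over $i$, and apply \eqref{eq:success} and Claims~\ref{clm:lazy}
and~\ref{clm:blind}. This gives $c(t+1)^s/n\ge1-\negl(\lambda)$, which is at least $1/2$ for
large $\lambda$.
\end{proof}

\subsection{How tight are the bounds?}

Suppose $\ell=\omega(\log^2\lambda)$. Choose $\kappa=\omega(\log\lambda)$ with
$\kappa=o(\ell/\log\lambda)$, and let $t$ be as in Theorem~\ref{thm:main}. Since $\log c$ and
$\log t$ are $O(\log\lambda)$, Theorems~\ref{thm:main} and~\ref{thm:lower} place the best
value of $k$ for black-box constructions in the range
\[
  (1-o(1))\,\frac{c\log n}{\log t}\ \le\ k\ \le\ (1+\eps+o(1))\,\frac{c\log n}{\log t}.
\]
The lower bound does not use $\Detect$ or soundness. With $c=1$ it applies to lossless
$L$-bit schemes and gives $k\ge(L-1)/\log(t+1)$, which matches Corollary~\ref{cor:lbit} in
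the same way.

For shorter identities a gap remains. When $n$ is polynomial, Theorem~\ref{thm:scan} with
$b=\Theta(\log\lambda)$ gives $k=c\cdot\omega(1)$, for an arbitrarily slowly growing factor.
The lower bound gives $k>c$ as soon as $n>2c(t+1)$. We do not know the optimal dependence
on $\kappa$. The constant $K$ in Theorem~\ref{thm:main} is also very large, so the other
two codes are more plausible starting points for an implementation. Finally, we do not know
whether one black-box scheme can have both one-block detection and the guarantees of
Theorem~\ref{thm:unbounded}.

\end{document}
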